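# When Does a Logistic Varying Coefficient Mediation Model Remain Logistic Without Its Mediators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized varying coefficient mediation model defines direct and indirect effects on the link scale. For a binary response, we ask when integrating out the mediators gives another logistic varying coefficient model. The known solutions, based on bridge distributions, attenuate all effects by a fixed factor, and they cover no nonconstant spline curve of mediator coefficients. We characterize all coefficient curves for which a suitable error distribution exists. The criterion is algebraic and the proof is constructive. When the directions of the curve satisfy no polynomial relation, the criterion says that the curve lies on a central quadric, and the error law is determined by its covariance. A special case gives an explicit bridge distribution for logistic models with random slopes. With $p$ random effects, it exists exactly when the residual variance of the intercept reaches a threshold $v_p$, which is positive for $p\ge2$ and satisfies $v_p\sim p^2/12$.

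## 1 Introduction

Regression-based mediation analysis rests on three equations (Baron and Kenny 1986). The mediators are regressed on the exposures, the outcome is regressed on both, and the outcome is regressed on the exposures alone. In linear models the third equation follows from the first two, and its coefficient is the sum of the direct and indirect effects. For a logistic outcome this is no longer so. MacKinnon and Dwyer (1993) and MacKinnon et al. (2007) rescaled the coefficients to restore approximate agreement. VanderWeele and Vansteelandt (2010) used a rare-outcome approximation, and Nevo et al. (2017) examined when the two outcome regressions approximately share a link.

Liu, Liao and Li (2022) introduced the generalized varying coefficient mediation model (GVCMM), in which all coefficients are functions of an effect modifier $u$. They specified the first two equations only. Whether the third can hold is a distinctive problem in their model. The mediator error $\boldsymbol\epsilon$ has one fixed distribution, but it enters the outcome through a projection $\boldsymbol\alpha_0(u)^T\boldsymbol\epsilon$ that moves with $u$. A single law must therefore preserve the link along a whole curve of projections.

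The closest earlier work concerns mixed models. Wang and Louis (2003) found the *bridge distribution*, a random intercept law that preserves the logit link. This settles the case of constant $\boldsymbol\alpha_0$; see Molenberghs et al. (2013) for other links. Parzen et al. (2011) joined several bridge intercepts by a copula. Lee and Dunson (2024) constructed elliptical bridge laws, which apply when the variance of $\boldsymbol\alpha_0(u)^T\boldsymbol\epsilon$ is constant. However, this variance is never constant when $\boldsymbol\alpha_0$ is a nonconstant polynomial spline and the error covariance is nonsingular. For random slopes, the usual tools are an approximate attenuation formula (Zeger et al. 1988) or a numerical adjustment of the conditional model (Gory et al. 2016). We know of no earlier exact logistic bridge law for random slopes.

In this paper we determine all curves $\boldsymbol\alpha_0(\cdot)$, with any number of mediators, for which some error law preserves the logit link. The necessary condition comes from a classical observation, that moments of projections are homogeneous polynomials in the direction (Helgason 1999). The main work is to show that the resulting algebraic condition is also sufficient for a nonnegative density to exist. When the curve lies in an affine hyperplane and is otherwise in general position, we also give the density explicitly and identify the covariance matrices for which it exists.

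Section 2 formulates the problem and states the results. Section 3 applies them to three examples, and Section 4 concludes. All proofs are in Section 5.

## 2 Modeling Procedures

Let $y$ be a binary response, $\boldsymbol m$ a vector of $p$ mediators, $\boldsymbol x$ a vector of exposures and $u\in\mathcal U$ an effect modifier. With $h(t)=e^t/(1+e^t)$, the logistic GVCMM is

$$
P(y=1\mid u,\boldsymbol m,\boldsymbol x)=h\{\boldsymbol\alpha_0(u)^T\boldsymbol m+\boldsymbol\alpha_1(u)^T\boldsymbol x\},\qquad
\boldsymbol m=\boldsymbol\Gamma(u)^T\boldsymbol x+\boldsymbol\epsilon .
$$

The direct effect is $\boldsymbol\alpha_1(u)$ and the indirect effect is $\boldsymbol\beta(u)=\boldsymbol\Gamma(u)\boldsymbol\alpha_0(u)$.

### 2.1 Removing the Mediators

If $\boldsymbol\epsilon$ is independent of $(u,\boldsymbol x)$, then

$$
P(y=1\mid u,\boldsymbol x)=\mathrm E\,h\big[\{\boldsymbol\alpha_1(u)+\boldsymbol\beta(u)\}^T\boldsymbol x+\boldsymbol\alpha_0(u)^T\boldsymbol\epsilon\big].\tag{1}
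$$

We say that the law of $\boldsymbol\epsilon$ *closes* the model if there is a function $\boldsymbol\tau(\cdot)$ such that (1) equals $h\{\boldsymbol\tau(u)^T\boldsymbol x\}$ for every $u$ and every $\boldsymbol x$ in its conditional support. We then call $\boldsymbol\tau(u)$ the total effect.

A *form* is a real homogeneous polynomial in $p$ variables. For a positive definite matrix $\boldsymbol\Sigma$, write

$$
\mathcal S=\{\boldsymbol\alpha_0(u):u\in\mathcal U\},\qquad D(\boldsymbol\xi)=\frac{3}{\pi^2}\boldsymbol\xi^T\boldsymbol\Sigma\boldsymbol\xi,\qquad
\Psi(s)=\frac{\pi\sqrt s}{\sinh\pi\sqrt s}=\prod_{k\ge1}\Big(1+\frac s{k^2}\Big)^{-1}.
$$

The standard logistic law has characteristic function $\Psi(t^2)$ and variance $\pi^2/3$.

### 2.2 Closure Theory

We use the following conditions.

- **C1.** $\mathcal U$ is an interval, and $\boldsymbol\alpha_0(\cdot)$ is continuous and not identically zero.
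- **C2.** $\boldsymbol\epsilon$ is independent of $(u,\boldsymbol x)$, with mean zero and a finite positive definite covariance matrix.
- **C3.** For a dense set of $u$, the support of $\boldsymbol x$ given $u$ contains a line segment on which $\{\boldsymbol\alpha_1(u)+\boldsymbol\beta(u)\}^T\boldsymbol x$ is not constant.
- **C4.** No nonzero form vanishes on $\mathcal S$.

Conditions C1–C3 are assumed throughout, and every error law is understood to satisfy C2. Condition C3 excludes saturated designs, in which closure is automatic. Condition C4 is used only where stated. For $p=2$, it holds whenever $\mathcal S$ meets infinitely many lines through the origin.

The first lemma is the calculation of Wang and Louis (2003), applied at each $u$.

**Lemma 1.** *An error law with covariance $\boldsymbol\Sigma$ closes the model if and only if*

$$
\mathrm E\,e^{it\boldsymbol a^T\boldsymbol\epsilon}=\frac{\Psi[\{1+D(\boldsymbol a)\}t^2]}{\Psi(t^2)}\qquad\text{for all }\boldsymbol a\in\mathcal S,\ t\in\mathbb R.\tag{2}
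$$

*In that case the total effect can be taken to be*

$$
\boldsymbol\tau(u)=\frac{\boldsymbol\alpha_1(u)+\boldsymbol\beta(u)}{\{1+3\boldsymbol\alpha_0(u)^T\boldsymbol\Sigma\boldsymbol\alpha_0(u)/\pi^2\}^{1/2}}.\tag{3}
$$

Thus closure makes the usual variance rescaling exact. Our main result says when one distribution can satisfy all the requirements in (2).

**Theorem 1 (Closure criterion).** *Fix a positive definite $\boldsymbol\Sigma$. The following are equivalent.*

*(a) For some $c>0$, an error law with covariance $c\boldsymbol\Sigma$ closes the model.*

*(b) For every $k\ge1$, there is a form $H_k$ of degree $2k+2$ with $H_k=D$ on $\mathcal S$.*

*(c) For some $d\ge1$, such forms $H_k$ exist for $1\le k<d$, and there are forms $P_j$ of degree $2j$ with $P_1+\cdots+P_d=1$ on $\mathcal S\setminus\{\boldsymbol0\}$.*

*(d) For every sufficiently large $c$, the model is closed by an error law with covariance $c\boldsymbol\Sigma$, a symmetric positive density and a finite exponential moment.*

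Part (c) is a finite certificate of closure. In many cases the criterion has a simple geometric meaning.

**Theorem 2 (Central quadrics).**

*(i) Suppose that $B\{\boldsymbol\alpha_0(u)\}\equiv1$ for some quadratic form $B$, of any signature. Then the statements of Theorem 1 hold for every positive definite $\boldsymbol\Sigma$.*

*(ii) Conversely, suppose that some error law closes the model, and that either C4 holds or $p\le2$. Then such a $B$ exists. For $p=1$, this means that $\alpha_0$ is constant.*

*(iii) Under C4, at most one closing law has a given covariance $\boldsymbol\Sigma$. Near the origin, its characteristic function is*

$$
\Psi\{B(\boldsymbol\xi)+D(\boldsymbol\xi)\}\big/\Psi\{B(\boldsymbol\xi)\}.\tag{4}
$$

The elliptical laws of Lee and Dunson (2024) are the case of (4) in which $D$ is proportional to $B$. Under C4, this is the only case in which the denominator of (3) is constant.

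We next consider a quadratic form $B$ of rank one. Let $V=\sum_{k\ge1}2E_k/k^2$, where the $E_k$ are independent standard exponential variables. Then $\mathrm E e^{-sV/2}=\Psi(s)$, which is the normal mixture representation of the logistic law (Andrews and Mallows 1974). For $\operatorname{Re}s>-\pi^2$ and $0<b<1$, define

$$
F_p(s)=\mathrm E\{(2\pi V)^{-p/2}e^{-s/(2V)}\},\qquad
f_{p,b}(\boldsymbol z)=\frac12\int_{-1}^1F_p\{(z_1+i\pi bt)^2+z_2^2+\cdots+z_p^2\}\,dt.\tag{5}
$$

**Theorem 3 (Variance threshold).** *There are finite constants $v_p$, depending only on $p$, with the following property. Suppose that C4 holds and $\boldsymbol\ell^T\boldsymbol\alpha_0(u)\equiv1$ for some vector $\boldsymbol\ell$. Then a closing law with covariance $\boldsymbol\Sigma$ exists if and only if*

$$
(\boldsymbol\ell^T\boldsymbol\Sigma^{-1}\boldsymbol\ell)^{-1}\ge v_p .
$$

*The sequence $v_p$ is nondecreasing, and*

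$$
0=v_1<v_2\le v_3\le\frac{\pi^2}3,\qquad \lim_{p\to\infty}\frac{v_p}{p^2}=\frac1{12}.
$$

*To describe the law, put $\boldsymbol A=\boldsymbol\ell\boldsymbol\ell^T+3\boldsymbol\Sigma/\pi^2$ and $b=(\boldsymbol\ell^T\boldsymbol A^{-1}\boldsymbol\ell)^{1/2}$. Let $\boldsymbol O$ be orthogonal with first column $\boldsymbol A^{-1/2}\boldsymbol\ell/b$. Then $\boldsymbol O^T\boldsymbol A^{-1/2}\boldsymbol\epsilon$ has density $f_{p,b}$.*

The obstruction for a single mediator is not special to the logit link. The following complement uses a classical type of characterization argument.

**Theorem 4 (Other links).** *Let $p=1$ and let $\alpha_0$ be nonconstant. Replace $h$ by any continuous, strictly increasing distribution function. If $t\mapsto h^{-1}[\mathrm E\,h\{t+\alpha_0(u)\epsilon\}]$ is affine on $\mathbb R$ for every $u$, then $h$ is a normal distribution function and $\epsilon$ is normal.*

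## 3 Examples

*Example I (No closing law).* The binary simulation of Liu, Liao and Li (2022) satisfies C3 and uses

$$
\boldsymbol\alpha_0(u)=\big(u(1-u),\ \sin\pi u+0.5\big)^T .
$$

Suppose that $b_{11}\alpha_{01}^2+b_{12}\alpha_{01}\alpha_{02}+b_{22}\alpha_{02}^2=1$ on $[0,1]$. By analyticity, the identity holds on $\mathbb R$. Letting $u\to\infty$ through the integers gives $b_{11}=b_{12}=0$. Then $\alpha_{02}^2$ would be constant, which is false. By Theorem 2, no error law closes this model. If a third mediator with a constant nonzero coefficient is added, closing laws do exist, by Theorem 2(i).

*Example II (Splines and random slopes).* Let $p=2$ and let $\boldsymbol\alpha_0$ be a nonconstant polynomial spline. Suppose that $B\{\boldsymbol\alpha_0(u)\}\equiv1$, and factor $B$ into two complex linear forms. On each polynomial piece their product is one, so both are constant. They must therefore be proportional. Hence a closing law exists exactly when $\boldsymbol\ell^T\boldsymbol\alpha_0(u)\equiv1$ for some $\boldsymbol\ell$, and Theorem 3 then describes all closing laws.

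The case $\boldsymbol\alpha_0(u)=(1,u)^T$ is a logistic model with a random intercept and a random slope. If $\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22}\ge v_2$, there is exactly one centered law with covariance $\boldsymbol\Sigma$ such that

$$
\mathrm E\,h(t+\epsilon_1+u\epsilon_2)=h\left[\frac{t}{\{1+3(\Sigma_{11}+2u\Sigma_{12}+u^2\Sigma_{22})/\pi^2\}^{1/2}}\right]\quad\text{for all }t,u.
$$

Otherwise there is none. For diagonal $\boldsymbol\Sigma$, the threshold does not involve the slope variance. An arbitrarily small random slope thus imposes a fixed positive lower bound on the intercept variance.

*Example III (Closure without a quadric).* Let $p=4$, $\mathcal U=[0,1]$ and

$$
\boldsymbol\alpha_0(u)=\big((1-u)^5,\ u(1-u)^4,\ u^4(1-u),\ u^5\big)^T .
$$

The monomials of degree $k$ in these coordinates are $u^j(1-u)^{5k-j}$, where $j=i+4i'$ and $0\le i,i'\le k$. For $k\ge3$, they span all polynomials of degree at most $5k$. So Theorem 1(b) holds for every $\boldsymbol\Sigma$. For $k=2$, the index $j=3$ is missing, and hence $1=\sum_j\binom{10}{j}u^j(1-u)^{10-j}$ is not in their span. The model can be closed although the curve lies on no quadric $\{B=1\}$.

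## 4 Conclusion

Whether some error law keeps a logistic GVCMM logistic after its mediators are removed is decided by the polynomial relations among the mediator coefficients. One mediator allows no variation in its coefficient, two allow variation along a central conic, and Theorem 1 covers every dimension. Under closure, the total effect (3) varies with $u$ through its denominator as well as through the direct and indirect effects. This matters when variation in a total effect is interpreted as moderation.

We have not found the exact value of $v_p$ for any $p\ge2$. Nor have we described all admissible covariance matrices outside the setting of Theorem 3.

## 5 Technical Proofs of the Main Results

### 5.1 Proof of Lemma 1

Let $L$ be standard logistic and independent of $\boldsymbol\epsilon$. The function $g_{\boldsymbol a}(t)=\mathrm E\,h(t+\boldsymbol a^T\boldsymbol\epsilon)$ is the distribution function of $L-\boldsymbol a^T\boldsymbol\epsilon$. It is real analytic, because $h$ is bounded and holomorphic on $|\operatorname{Im}t|<\pi/2$.

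Suppose that the model is closed, and let $\boldsymbol a=\boldsymbol\alpha_0(u)$ with $u$ as in C3. Then $g_{\boldsymbol a}(t)=h(c_1t+c_0)$ on an interval, and hence on $\mathbb R$. It follows that $c_1>0$ and that $L-\boldsymbol a^T\boldsymbol\epsilon$ has the law of $(L-c_0)/c_1$. Comparing means and variances gives $c_0=0$ and $c_1^{-2}=1+D(\boldsymbol a)$. Taking characteristic functions gives (2) for this $\boldsymbol a$, and continuity extends it to $\mathcal S$.

Conversely, (2) implies $g_{\boldsymbol a}(t)=h[t/\{1+D(\boldsymbol a)\}^{1/2}]$. Together with (1), this gives closure and (3). ∎

### 5.2 Proof of Theorem 1

Clearly (d) implies (a).

**(a) implies (b).** Statement (b) is unchanged when $D$ is rescaled, so we may take $c=1$. Let $\mathcal V_k$ be the space of restrictions to $\mathcal S$ of forms of degree $2k$. Then $\mathcal V_j\mathcal V_k\subset\mathcal V_{j+k}$.

By (2), $\boldsymbol a^T\boldsymbol\epsilon$ has a finite exponential moment for each $\boldsymbol a\in\mathcal S$, and hence for each $\boldsymbol a$ in the span of $\mathcal S$. On that span, its cumulant of order $2k$ is a form of degree $2k$ in $\boldsymbol a$. The coefficient of $s^k$ in $\log\Psi(s)$ is $(-1)^kk^{-1}\sum_{j\ge1}j^{-2k}$, which is nonzero. Hence (2) gives

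$$
(1+D)^k-1=kD+\sum_{j=2}^k\binom kjD^j\in\mathcal V_k .
$$

Suppose that $D\in\mathcal V_i$ for all $1\le i<k$. For $2\le j\le k$, we have $D^j=D^{j-1}D\in\mathcal V_{j-1}\mathcal V_{k-j+1}\subset\mathcal V_k$. So $D\in\mathcal V_k$, and (b) follows by induction.

**(b) implies (c).** Put $H_0=D$. By Hilbert's basis theorem, some $H_d$ lies in the ideal generated by $H_0,\dots,H_{d-1}$. Taking homogeneous parts gives $H_d=\sum_{j=1}^dP_jH_{d-j}$, where $P_j$ is a form of degree $2j$. Evaluate this at $\boldsymbol a\in\mathcal S\setminus\{\boldsymbol0\}$ and divide by $D(\boldsymbol a)>0$.

**(c) implies (d).** After a linear change of coordinates, we may assume $D(\boldsymbol\xi)=\sum_j\xi_j^2$. For every small $\delta>0$, we construct a symmetric positive density with a finite exponential moment whose characteristic function $\varphi$ satisfies

$$
\varphi(t\boldsymbol a)=\frac{\Psi\{D(t\boldsymbol a)+\delta t^2\}}{\Psi(\delta t^2)}\quad(\boldsymbol a\in\mathcal S),\qquad
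\varphi(\boldsymbol\xi)=\Psi\{D(\boldsymbol\xi)\}+O(\|\boldsymbol\xi\|^4)\quad(\boldsymbol\xi\to\boldsymbol0).\tag{6}
$$

Then $\varphi(\boldsymbol\xi/\sqrt\delta)$ corresponds to covariance $\boldsymbol\Sigma/\delta$ and closes the model by Lemma 1.

The exponential tail rate prescribed by (6) changes with $\delta$ and with the direction, so a small additive perturbation of one density need not stay positive. We instead build a compound geometric law and perturb its two components. Below, the constants $C$ do not depend on $\delta$.

*Step 1: growth of the forms.* For $k\ge d$, define $H_k=\sum_{j=1}^dP_jH_{k-j}$, with $H_0=D$. Each $H_k$ is a form of degree $2k+2$ that equals $D$ on $\mathcal S$. For a large enough $M$,

$$
|H_k(\boldsymbol\xi)|\le M^k\|\boldsymbol\xi\|^{2k+2}\qquad(\boldsymbol\xi\in\mathbb C^p,\ k\ge0).\tag{7}
$$

Indeed, choose $M$ so that (7) holds for $k<d$ and $\sum_jM^{-j}\sup_{\|\boldsymbol\xi\|=1}|P_j(\boldsymbol\xi)|\le1$, and use induction. Taking $k=1$ shows that $D(\boldsymbol a)\ge1/M$ for $\boldsymbol a\in\mathcal S\setminus\{\boldsymbol0\}$.

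*Step 2: removing the first pole.* Put $\Psi_2(w)=(1+w)\Psi(w)=\prod_{k\ge2}(1+w/k^2)^{-1}$. For complex $w$ and $\zeta$, write $s=1+w+\zeta$ and $Z=\zeta e^{-s}$, and define

$$
R(w,\zeta)=\frac{wZ}{1+Z},\qquad U(w,\zeta)=\{1+w-R(w,\zeta)\}\frac{\Psi(w+\zeta)}{\Psi(\zeta)}.\tag{8}
$$

Since $1+w-R=\{s-\zeta(1-e^{-s})\}/(1+Z)$, we also have

$$
U(w,\zeta)=\frac{1-\zeta(1-e^{-s})/s}{1+Z}\cdot\frac{\Psi_2(w+\zeta)}{\Psi(\zeta)}.\tag{9}
$$

Let $\Omega=\{w:|w|<\operatorname{Re}w+6\}$ and $\eta=e^{-6}/12$. Suppose that $w\in\Omega$ and $|\zeta|\le\eta(6+|w|)$. Then $\operatorname{Re}w>-3$ and $|\zeta|\le\eta(12+\operatorname{Re}w)$, so

$$
\operatorname{Re}(w+\zeta)\ge\max(-7/2,\ |w|/2-7),\qquad |Z|\le\eta(6+|w|)e^{6-|w|/2}\le1/2 .
$$

Thus $R$ and, by (9), $U$ are holomorphic on this region. The function $(1-e^{-s})/s$ is bounded there, and $|1/\Psi(\zeta)|\le e^{\pi\sqrt{|\zeta|}}$. The product formula gives

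$$
|\Psi_2(w+\zeta)|\le\Psi_2\{\operatorname{Re}(w+\zeta)\}\le Ce^{-3\sqrt{|w|/2}} .
$$

Consequently, $|R|+|U|\le Ce^{-\sqrt{|w|}}$ on the region.

Let $\Theta$ denote either $R$ or $U$, and expand $\Theta(w,\zeta)=\sum_{k\ge0}\Theta_k(w)\zeta^k$. We have $R_0=0$ and $U_0=\Psi_2$. Also, $R(0,\zeta)=0$ and $U(0,\zeta)=1$, so $\Theta_k(0)=0$ for $k\ge1$. Hence $\Theta_k(w)/w$ is holomorphic on $\Omega$, and

$$
|\Theta_k(w)/w|\le Ce^{-\sqrt{|w|}}\{\eta(6+|w|)\}^{-k}\qquad(k\ge1).\tag{10}
$$

For $|w|\ge1$, this is Cauchy's estimate in $\zeta$. For $|w|<1$, it follows from the maximum principle on the unit disc.

*Step 3: extension away from the prescribed lines.* Let $\mathcal T=\{\boldsymbol\xi\in\mathbb C^p:\|\operatorname{Im}\boldsymbol\xi\|<\sqrt3\}$. For $\boldsymbol\xi\in\mathcal T$ and $w=D(\boldsymbol\xi)$,

$$
|w|\le\|\boldsymbol\xi\|^2=\operatorname{Re}w+2\|\operatorname{Im}\boldsymbol\xi\|^2<\operatorname{Re}w+6 .
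$$

So $w\in\Omega$ and $\|\boldsymbol\xi\|^2<6+|w|$. For $\delta\le\eta/(2M)$, define

$$
\tilde\Theta(\boldsymbol\xi)=\Theta_0(w)+\sum_{k\ge1}\delta^kH_k(\boldsymbol\xi)\frac{\Theta_k(w)}{w},\qquad w=D(\boldsymbol\xi).
$$

By (7) and (10), the $k$th term is at most $C(\delta M/\eta)^k(6+|w|)e^{-\sqrt{|w|}}$ in modulus. Therefore $\tilde\Theta$ is holomorphic on $\mathcal T$, real and even on $\mathbb R^p$, and

$$
|\tilde\Theta(\boldsymbol\xi)-\Theta_0\{D(\boldsymbol\xi)\}|\le C\delta e^{-\|\boldsymbol\xi\|/2}\qquad(\boldsymbol\xi\in\mathcal T).\tag{11}
$$

The difference in (11) is also $O(\|\boldsymbol\xi\|^4)$ at the origin.

For $\boldsymbol a\in\mathcal S\setminus\{\boldsymbol0\}$ and real $t$, we have $H_k(t\boldsymbol a)=t^{2k}D(t\boldsymbol a)$. By Step 1, $\delta t^2\le\eta D(t\boldsymbol a)/2$. The series therefore sums to

$$
\tilde\Theta(t\boldsymbol a)=\Theta\{D(t\boldsymbol a),\delta t^2\}.\tag{12}
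$$

Write $\hat f(\boldsymbol\xi)=\int e^{i\boldsymbol\xi^T\boldsymbol z}f(\boldsymbol z)\,d\boldsymbol z$. Let $r_1$ and $r_2$ be the real even functions with $\hat r_1=\tilde R$ and $\hat r_2=\tilde U-\Psi_2(D)$. In the inversion integral at $\boldsymbol z$, shift the contour by $-3i\boldsymbol z/(2\|\boldsymbol z\|)$. This is allowed by (11), since $3/2<\sqrt3$, and it gives

$$
|r_1|+|r_2|\le C\delta K,\qquad K(\boldsymbol z)=e^{-3\|\boldsymbol z\|/2}.\tag{13}
$$

*Step 4: positivity.* Let $G$ be the Bessel kernel with $\hat G=1/(2+D)$. It is positive, integrable and radially decreasing. At infinity, it is asymptotic to a positive multiple of

$$
W(\boldsymbol z)=(1+\|\boldsymbol z\|)^{-(p-1)/2}e^{-\sqrt2\|\boldsymbol z\|}
$$

(Aronszajn and Smith 1961). Thus $C^{-1}W\le G\le CW+G\mathbf1_{\{\|\boldsymbol z\|\le1\}}$. The triangle inequality gives

$$
W(\boldsymbol z)W(\boldsymbol z')\le W(\boldsymbol z-\boldsymbol z')\le W(\boldsymbol z)/W(\boldsymbol z').
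$$

Since $3/2>\sqrt2$, the function $K/W$ is bounded and integrable. It follows that

$$
K*G\le CW\int\frac KW+CK\le CW .
$$

Let $Q$ be the probability law with characteristic function $\Psi_2(D)$. It is a normal scale mixture with mixing variance $\sum_{k\ge2}2E_k/k^2$. We have $Q*G\ge C^{-1}W\int W\,dQ$. By (13), for all small $\delta$, the functions

$$
\mu=G+r_1*G,\qquad \nu=Q*G+r_2*G
$$

are therefore strictly positive. They are even and have finite exponential moments. Their transforms are

$$
\hat\mu=\frac{1+\tilde R}{2+D},\qquad\hat\nu=\frac{\tilde U}{2+D},
$$

so each has mass $1/2$. Hence $f=\sum_{j\ge0}\nu*\mu^{*j}$ is a symmetric positive probability density. It has a finite exponential moment, because $\int e^{\kappa\|\boldsymbol z\|}\mu<1$ for small $\kappa>0$. Its characteristic function is

$$
\varphi=\frac{\hat\nu}{1-\hat\mu}=\frac{\tilde U}{1+D-\tilde R}.
$$

The first part of (6) follows from (8) and (12), and is trivial for $\boldsymbol a=\boldsymbol0$. The second part follows from $\tilde R=O(\|\boldsymbol\xi\|^4)$ and $\tilde U=\Psi_2(D)+O(\|\boldsymbol\xi\|^4)$. ∎

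### 5.3 Proof of Theorem 2

For (i), take $H_k=DB^k$.

For (ii), let $H_k$ be as in Theorem 1(b). The identity $D=H_1$ on $\mathcal S$ excludes all sufficiently small nonzero vectors from $\mathcal S$. By C1, $\mathcal S$ is connected and is not $\{\boldsymbol0\}$. Hence $\boldsymbol0\notin\mathcal S$.

Suppose that C4 holds. The forms $H_kD^{k-1}$ and $H_1^k$ have degree $4k$ and agree on $\mathcal S$, so they are equal. Let an irreducible polynomial have multiplicity $n_0$ in $D$ and $n_1$ in $H_1$. Then $(k-1)n_0\le kn_1$ for every $k$, so $n_0\le n_1$. Therefore $H_1=DB$ for a quadratic form $B$, and $B=1$ on $\mathcal S$.

Now suppose that $p\le2$. If $\mathcal S$ lies on a line $\{t\boldsymbol a:t\in\mathbb R\}$, its points satisfy $t^2D(\boldsymbol a)=t^4H_1(\boldsymbol a)$. By connectedness, $\mathcal S$ is a single nonzero point, and $B$ exists. Otherwise, $p=2$ and $\mathcal S$ meets infinitely many lines through the origin, so C4 holds.

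For (iii), C4 implies that $\mathcal S$ spans $\mathbb R^p$. So a closing law has a finite exponential moment, and its characteristic function is real analytic on $\mathbb R^p$. By (2), each homogeneous part of its Taylor series at the origin agrees on $\mathcal S$ with the corresponding part of (4). By C4, these parts are identical. Analyticity then gives uniqueness. ∎

### 5.4 Proof of Theorem 3

*Step 1: reduction to one parameter.* Here $B(\boldsymbol\xi)=(\boldsymbol\ell^T\boldsymbol\xi)^2$ and $B+D=\boldsymbol\xi^T\boldsymbol A\boldsymbol\xi$, so (4) is real analytic on $\mathbb R^p$. By Theorem 2, a closing law with covariance $\boldsymbol\Sigma$ must have characteristic function (4). Conversely, if (4) is a characteristic function, its law has mean zero and covariance $\boldsymbol\Sigma$ and satisfies (2).

The change of variables in the theorem turns (4) into

$$
\varphi_{p,b}(\boldsymbol\xi)=\frac{\Psi(\|\boldsymbol\xi\|^2)}{\Psi(b^2\xi_1^2)},\qquad
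b^{-2}=1+\frac3{\pi^2}(\boldsymbol\ell^T\boldsymbol\Sigma^{-1}\boldsymbol\ell)^{-1}.
$$

Consider the set of $b\in[0,1]$ for which $\varphi_{p,b}$ is a characteristic function. It contains $0$, and it is closed by Lévy's continuity theorem. For $0\le b'<b$,

$$
\frac{\varphi_{p,b'}}{\varphi_{p,b}}=\prod_{k\ge1}\frac{1+b'^2\xi_1^2/k^2}{1+b^2\xi_1^2/k^2}
$$

is a characteristic function, since each factor corresponds to a mixture of a point mass and a Laplace law. The set is therefore an interval $[0,b_p]$. The criterion in the theorem follows with $v_p=\pi^2(b_p^{-2}-1)/3$.

Taking marginals gives $b_{p+1}\le b_p$, and clearly $b_1=1$. Suppose that $b_2=1$. Since $\varphi_{2,1}(\xi_1,0)\equiv1$, the first coordinate would be zero almost surely, and $\varphi_{2,1}$ would not depend on $\xi_1$. This would give $\Psi(s+s')=\Psi(s)\Psi(s')$ for all $s,s'\ge0$, which is false. So $v_2>0$.

It remains to identify the density and to prove that $b_3\ge1/\sqrt2$ and $pb_p\to2\pi$. The last statement and monotonicity also show that every $v_p$ is finite.

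*Step 2: the density.* We use the classical theta series for the law of $V$ (see Biane et al. 2001):

$$
P(V\le v)=\sum_{k\in\mathbb Z}(-1)^ke^{-k^2v/2}=\sqrt{\frac{8\pi}v}\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(2v)}.
$$

The density of $V$ is positive and continuous on $(0,\infty)$. Differentiating the two series gives its behavior at both ends. It follows that the density of $T=1/V$ lies between two positive constant multiples of

$$
(t^{-2}+t^{1/2})\exp\{-\pi^2t/2-1/(2t)\},\qquad t>0.\tag{14}
$$

In particular, $F_p$ is holomorphic for $\operatorname{Re}s>-\pi^2$.

For $0<b<1$, the function $\varphi_{p,b}$ is a Schwartz function, and

$$
\varphi_{p,b}(\boldsymbol\xi)=\frac12\int_{-1}^1\mathrm E\exp(\pi bt\xi_1-V\|\boldsymbol\xi\|^2/2)\,dt .
$$

By Fubini's theorem and the Gaussian integral, its inverse Fourier transform is $f_{p,b}$. Thus $b\le b_p$ exactly when $f_{p,b}\ge0$.

The function $f_{p,b}$ is even in $z_1$ and vanishes at infinity. Differentiating (5) gives

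$$
\frac{\partial f_{p,b}}{\partial z_1}=\frac1{\pi b}\operatorname{Im}F_p(w),\qquad w=\|\boldsymbol z\|^2-\pi^2b^2+2i\pi bz_1 .\tag{15}
$$

So $b\le b_p$ whenever $\operatorname{Im}F_p(w)\le0$ for all $\boldsymbol z$ with $z_1>0$.

*Step 3: three dimensions.* We have $F_1(r^2)=1/\{4\cosh^2(r/2)\}$ and $F_3=-F_1'/\pi$. Hence

$$
F_3(r^2)=\frac{\sinh(r/2)}{8\pi r\cosh^3(r/2)}
=\frac1{16\pi}\prod_{k\ge1}\frac{1+r^2/(2k\pi)^2}{[1+r^2/\{(2k-1)\pi\}^2]^3}.
$$

For $w$ as in (15), put

$$
\theta_j=\arg(w+j^2\pi^2)=\arctan\frac{2\pi bz_1}{\|\boldsymbol z\|^2+\pi^2(j^2-b^2)} .
$$

These angles are nonnegative and decrease in $j$. So

$$
0\le-\arg F_3(w)=3\sum_k\theta_{2k-1}-\sum_k\theta_{2k}\le2\sum_k\theta_{2k-1}+\theta_1 .
$$

Each $\theta_j$ is largest when $z_2=z_3=0$. In that case $\theta_1\le\arcsin b$. Also, the product formula for $\cosh\{(z_1+i\pi b)/2\}$ and continuity from $z_1=0$ give

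$$
\sum_k\theta_{2k-1}=\arctan\{\tanh(z_1/2)\tan(\pi b/2)\}\le\pi b/2 .
$$

For $b=1/\sqrt2$, we obtain $0\le-\arg F_3(w)\le\pi/\sqrt2+\pi/4<\pi$. Therefore $b_3\ge1/\sqrt2$, that is, $v_3\le\pi^2/3$.

*Step 4: tilted moments.* For real $s>-\pi^2$, let $P_{p,s}$ be the law of $T$ reweighted by $T^{p/2}e^{-sT/2}$, and let $\mathrm E_{p,s}$ be its expectation. Then

$$
F_p(s+2i\omega)=F_p(s)\,\mathrm E_{p,s}e^{-i\omega T}.\tag{16}
$$

By (14), $P_{p,s}$ is bounded by an absolute constant $C_0$ times a mixture of two probability laws. Their densities are proportional to

$$
t^{\kappa-1}e^{-\gamma t/2-1/(2t)},\qquad\gamma=\pi^2+s,\quad 2\kappa\in\{p-2,\ p+3\}.
$$

Take $p\ge3$. Let $m_j$ be the $j$th moment of either law, and put $q_j=m_{j+1}/m_j$. Integration by parts gives $\gamma q_j=2(\kappa+j)+1/q_{j-1}$. The Cauchy–Schwarz inequality gives $q_j\le q_{j+1}$. Hence $2\kappa\le\gamma q_j\le2(\kappa+j+1)+1/q_j$, and so

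$$
(2\kappa/\gamma)^j\le m_j\le\{2(\kappa+j)/\gamma+\gamma^{-1/2}\}^j\qquad(j\ge1).\tag{17}
$$

*Step 5: the lower limit.* Fix $0<\theta<2\pi$ and let $b=\theta/p$. For $z_1>0$, put $s=\|\boldsymbol z\|^2-\pi^2b^2$ and $Y=\pi bz_1T$. By (16),

$$
-\operatorname{Im}F_p(w)=F_p(s)\,\mathrm E_{p,s}\sin Y=F_p(s)\,\mathrm E_{p,s}(Y)\,\mathrm E_{p+2,s}\Big(\frac{\sin Y}Y\Big).\tag{18}
$$

Here $\gamma\ge z_1^2+\pi^2(1-b^2)$. So $z_1/\gamma\le1/(2\pi\sqrt{1-b^2})$ and $z_1/\sqrt\gamma\le1$. For each fixed $j$, (17) gives

$$
\sup_{\boldsymbol z}\mathrm E_{p+2,s}Y^j\le C_0\Big\{\frac{b(p+5+2j)}{2\sqrt{1-b^2}}+\pi b\Big\}^j\longrightarrow C_0(\theta/2)^j .
$$

Fix $y_0\in(\theta/2,\pi)$. Markov's inequality, with $j$ arbitrarily large, shows that $P_{p+2,s}(Y>y_0)\to0$ uniformly in $\boldsymbol z$. We have $\sin Y/Y\ge\sin y_0/y_0>0$ when $Y\le y_0$, and $\sin Y/Y\ge-1$ always. So (18) is positive for all such $\boldsymbol z$ once $p$ is large. By Step 2, $\liminf pb_p\ge2\pi$.

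*Step 6: the upper limit.* Fix $2\pi<\theta<4\pi$, let $b=\theta/p$, and take $\boldsymbol z=(\pi,0,\dots,0)^T$. With $s_t=\pi^2(1-b^2t^2)$, equations (5) and (16) give

$$
\frac{f_{p,b}(\boldsymbol z)}{F_p(\pi^2)}=\frac12\int_{-1}^1\frac{\mathrm E_{p,s_t}\cos(\pi^2btT)}{\mathrm E_{p,s_t}\exp(-\pi^2b^2t^2T/2)}\,dt .
$$

Apply (17) with $j=1,2$ and Chebyshev's inequality to the two dominating laws. This shows that $T/p\to1/(2\pi^2)$ in $P_{p,s_t}$-probability, uniformly in $|t|\le1$. The right side therefore converges to

$$
\frac12\int_{-1}^1\cos(\theta t/2)\,dt=\frac{\sin(\theta/2)}{\theta/2}<0 .
$$

So $b_p<\theta/p$ for large $p$. Hence $pb_p\to2\pi$ and $v_p/p^2\to1/12$. ∎

### 5.5 Proof of Theorem 4

Let $L$ have distribution function $h$ and be independent of $\epsilon$. Write $\sigma^2=\operatorname{Var}(\epsilon)$. For small $s\ge0$, put

$$
g_0(s)=\log|\mathrm Ee^{i\sqrt sL}|^2,\qquad g_1(s)=\log|\mathrm Ee^{i\sqrt s\epsilon}|^2 .
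$$

Then $g_1(s)\sim-\sigma^2s$, and $g_1$ has a bounded continuous derivative for small $s>0$.

For each nonzero $a\in\mathcal S$, the variable $L-a\epsilon$ has the law of an increasing affine function of $L$. So there is $\lambda=\lambda(a)>0$ such that, for small $s$,

$$
g_0(\lambda s)-g_0(s)=g_1(a^2s).
$$

The right side is negative for small $s>0$. This excludes $\lambda=1$. It also excludes $\lambda<1$, since $g_0(\lambda^js)$ would then be nonpositive, strictly decreasing in $j$ and convergent to zero. Hence $\lambda>1$, and

$$
g_0(s)=\sum_{j\ge1}g_1(a^2s/\lambda^j)\sim-\frac{a^2\sigma^2s}{\lambda-1}.
$$

It follows that $g_0$ is continuously differentiable for small $s>0$. It also follows that $\lambda(a)=1+\kappa a^2$ for a constant $\kappa>0$.

Since $a^2$ ranges over a nondegenerate interval, we have $g_0(s+\kappa s')-g_0(s)=g_1(s')$ whenever $s$ is small and $s'/s$ lies in a fixed open interval. Differentiating in $s$ gives $g_0'(s+\kappa s')=g_0'(s)$. So $g_0'$ is locally constant for small $s>0$, and both $g_0$ and $g_1$ are linear near zero.

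The symmetrizations of $L$ and $\epsilon$ thus have normal moments and are normal. By Cramér's theorem, independent summands of a normal variable are normal. Hence $L$ and $\epsilon$ are normal. ∎
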